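# LIPSCHITZ STABILITY AND OPTIMAL REGULARITY FOR OBSTACLE SYSTEMS OVER PERTURBED POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality for the vector Laplacian whose unknown satisfies, at almost every point, a finite linear inequality system with constant normals and a variable right-hand side. We assume feasibility but no constraint qualification. The solution is shown to be Lipschitz in the right-hand side for the supremum norm, and the best constant is determined. For locally Hölder loads, the solution inherits the interior $C^{0,\alpha}$ and $C^{1,\alpha}$ regularity of the right-hand side, up to and including the optimal class $C^{1,1}$. We also characterize the systems for which the solution map is directionally differentiable for all data. In particular, linear independence is needed neither for stability nor for regularity, whereas positive linear independence and the Slater condition do not ensure differentiability.

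*2020 Mathematics Subject Classification.* 49J40, 49K40, 35J88, 35B65.

*Key words and phrases.* Linear inequality system, right-hand side perturbation, obstacle system, Lipschitz constant, optimal regularity.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a nonempty bounded open set, and let $X=H_0^1(\Omega;\mathbb R^n)$. Fix unit vectors $a_i\in\mathbb R^n$, $i\in T=\{1,\dots,m\}$, and let $A$ be the matrix having them as rows. Repetitions are allowed. For $\beta\in\mathbb R^m$ and $b\in L^\infty(\Omega;\mathbb R^m)$, put

$$\Theta(\beta)=\{y\in\mathbb R^n\mid a_i\cdot y\le\beta_i,\ i\in T\},\qquad K(b)=\{u\in X\mid u(x)\in\Theta(b(x))\text{ a.e.}\}.$$

We call $b$ *feasible* if $K(b)\ne\emptyset$. For such $b$ and $f\in L^2(\Omega;\mathbb R^n)$, the variational inequality

$$f\in-\Delta u+N(u;K(b)),\tag{1.1}$$

with $N$ the normal cone of convex analysis, has a unique solution $u=S(f,b)$. Unilateral and bilateral obstacle problems and the multiple membrane problem are special cases. We ask how $u$ depends on $b$ when the normals $a_i$ may be linearly dependent.

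For a single finite system, Yao and Yen [25] and Nam [19] approached this stability question by differentiating the normal cone mapping. Nam obtained an exact formula under linear independence. Qui [20] showed that the formula can fail under positive linear independence and the Slater condition, and exact formulas without qualification were given later [12]. Direct Lipschitz results in finite dimensions are due to Yen [26] and to Lu and Robinson [16]. These results do not apply to (1.1), which has one system at every point of $\Omega$, all coupled by the Laplacian. For a fixed polyhedron in a Sobolev space, Wachsmuth [23] proved polyhedricity, and hence directional differentiability in $f$, under linear independence.

When $n=1$, stability in the supremum norm follows from the comparison principle. The optimal regularity theory for one obstacle is due to Frehse [8] and to Caffarelli and Kinderlehrer [3]. For the constraints $u_1\ge\dots\ge u_n$, see Chipot and Vergara-Caffarelli [4] and the $C^{1,1}$ theorem of Savin and Yu [21]. Targets without corners are treated in [7, 15]. A general polyhedron has corners and carries no order to which a comparison principle could refer.

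We prove the following for an arbitrary matrix $A$ with unit rows.

1. For feasible $b,b'$, one has $\|S(f,b)-S(f,b')\|_\infty\le\kappa(A)\|b-b'\|_\infty$. The finite constant $\kappa(A)$ is defined by successive projections in $\mathbb R^n$, and it is the best one on every $\Omega$ (Theorems 3.2 and 3.3).
2. If $f$ is locally Hölder and the $b_i$ are locally semiconcave, then $u\in C^{1,1}_{\rm loc}$. For such $f$, the solution also inherits $C^{0,\alpha}_{\rm loc}$ and $C^{1,\alpha}_{\rm loc}$ regularity from $b$, for $0<\alpha\le1$ (Theorem 4.3).
3. The map $S(f,\cdot)$, with values in $L^2$, is directionally differentiable for all data and all bounded feasible directions exactly when the distinct normals are linearly independent and have pairwise nonpositive inner products (Theorem 5.1).

To our knowledge, these statements are new for general $A$. Our substitute for order is a convex set invariant under projections. This device comes from the work of Dupuis and Ishii [6] and of Krejčí and Vladimirov [13] on reflection and sweeping processes. The new point is that the distance from the difference of two solutions with the same load to a multiple of this set is subharmonic. The third result has a counterpart for sweeping processes, due to Brokate and Christof [2].

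Section 2 collects the finite-dimensional facts. Section 3 gives matching upper and lower estimates for the Lipschitz constant. Regularity is treated in Section 4 and differentiability in Section 5.

## 2. Basic definitions and preliminaries

We use the Euclidean norm on $\mathbb R^n$ and the maximum norm on the space $\mathbb R^m$ of right-hand sides. The projection onto a closed convex set $C$ is $P_C$, and $(-\Delta)^{-1}$ refers to zero boundary values on $\Omega$. Balls $B_r$ are open.

Let $U\subset\mathbb R^d$ be open, $f\in L^2_{\rm loc}$ and $b\in L^\infty_{\rm loc}$. A function $u\in H^1_{\rm loc}(U;\mathbb R^n)$ is a *local solution with data* $(f,b)$ if $u\in\Theta(b)$ a.e. and

$$\int_U\nabla u:\nabla\varphi\ge\int_U f\cdot\varphi\tag{2.1}$$

for every compactly supported $\varphi\in H^1(U;\mathbb R^n)$ with $u+\varphi\in\Theta(b)$ a.e. Clearly $S(f,b)$ is a local solution in $\Omega$.

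The projection onto the hyperplane $\{a_i\cdot y=t\}$ is

$$\pi_{i,t}(y)=y-(a_i\cdot y-t)a_i.$$

Let $\mathcal O$ be the set of points obtained from $0$ by finitely many maps $\pi_{i,t}$ with $i\in T$ and $|t|\le1$. Define

$$\mathcal B=\overline{\operatorname{conv}}\,\mathcal O,\qquad \kappa=\kappa(A)=\sup\{|y|\mid y\in\mathcal O\}.\tag{2.2}$$

The set $\mathcal B$ contains $0$. It is invariant under these maps because they are affine. The boundedness of successive projections is known [1, 17]; we prove the form that we need.

**Lemma 2.1.** *The number $\kappa(A)$ is finite.*

*Proof.* Call a finite sequence of the above maps a *word*. Its *span* $V$ is the span of the normals that occur in it. A word acts by $y\mapsto Qy+r$, where $r\in V$, $\|Q\|\le1$, $QV\subset V$, and $Q$ is the identity on $V^\perp$. We show by induction that there are $q_k<1$ and $c_k<\infty$ such that

$$\|Q|_V\|\le q_k,\qquad |r|\le c_k\qquad\text{whenever }\dim V\le k.$$

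Take $q_0=c_0=0$.

Let $\dim V=k$. Call the word a *block* if deleting its last map $\pi_{i,t}$ leaves a word with span $V'\ne V$. A block satisfies $|r|\le c_{k-1}+1$. Let $e\in V$ be a unit vector orthogonal to $V'$. Then $a_i\cdot e\ne0$. Since there are finitely many pairs $(V',i)$, we have $|e-(a_i\cdot e)a_i|\le\omega$ with $\omega<1$ depending only on $A$. For a unit vector $y=y'+se$ with $y'\in V'$, we get

$$|Qy|\le|y'|+\omega,\qquad |Qy|^2\le1-(1-q_{k-1}^2)|y'|^2.$$

Use the first bound when $|y'|\le(1-\omega)/2$ and the second otherwise. This gives $\|Q|_V\|\le q<1$, uniformly over blocks.

Every word with span $V$ consists of one or more blocks with span $V$, followed by a possibly empty word with smaller span. Hence we can take $q_k=\max\{q,q_{k-1}\}$ and $c_k=c_{k-1}+(c_{k-1}+1)/(1-q)$. □

The next lemma replaces the operation of taking the minimum and maximum of two scalar functions.

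**Lemma 2.2.** *Let $y\in\Theta(\beta)$, $y'\in\Theta(\beta')$ and $\|\beta-\beta'\|_\infty\le\delta$. Put $p=P_{\delta\mathcal B}(y-y')$ and $\nu=y-y'-p$. Then*

$$y-\theta\nu\in\Theta(\beta),\qquad y'+\theta\nu\in\Theta(\beta')\qquad(0\le\theta\le1).$$

*Proof.* By convexity, it suffices to take $\theta=1$. For $|t|\le\delta$ we have $\pi_{i,t}(p)\in\delta\mathcal B$, so $\nu\cdot(\pi_{i,t}(p)-p)\le0$. That is,

$$(a_i\cdot p-t)(a_i\cdot\nu)\ge0.$$

If $a_i\cdot\nu\ge0$, then $a_i\cdot(y-\nu)\le\beta_i$. Otherwise the choice $t=-\delta$ gives $a_i\cdot p\le-\delta$, whence

$$a_i\cdot(y-\nu)=a_i\cdot(y'+p)\le\beta_i'-\delta\le\beta_i.$$

The second inclusion follows in the same way, using $t=\delta$ and $y'+\nu=y-p$. □

We shall also use the dual form of Hoffman's bound [11]. Let $H=H(A)$ be the maximum of $\sum_i\lambda_i$ over all $\lambda\ge0$ such that $|A^\top\lambda|\le1$ and the family $(a_i)_{\lambda_i>0}$ is linearly independent. Put

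$$\Lambda=\Big\{\lambda\ge0\ \Big|\ |A^\top\lambda|\le1,\ \sum_i\lambda_i\le H\Big\},\qquad F(s)=\max_{\lambda\in\Lambda}\lambda\cdot s.$$

**Lemma 2.3.** *If $\Theta(\beta)\ne\emptyset$ and $p=P_{\Theta(\beta)}y$, then $F(Ay-\beta)=|y-p|$. Every maximizer $\lambda$ satisfies $A^\top\lambda\cdot(y-p)=|y-p|$.*

*Proof.* For $\lambda\in\Lambda$,

$$\lambda\cdot(Ay-\beta)\le A^\top\lambda\cdot(y-p)\le|y-p|.$$

If $y=p$, equality holds for $\lambda=0$. Otherwise, by the Farkas lemma and Carathéodory's theorem, $(y-p)/|y-p|=A^\top\lambda$ with $\lambda\ge0$ supported on linearly independent constraints active at $p$. This $\lambda$ belongs to $\Lambda$ and gives equality. □

## 3. Upper and lower estimates for the Lipschitz constant

**Question 1.** *Is $S(f,\cdot)$ Lipschitz without any qualification of the inequality system?*

The answer rests on the following inequality of Kato type.

**Proposition 3.1.** *Let $u,u'$ be local solutions in $U$ with data $(f,b)$ and $(f',b')$, and let $\|b-b'\|_{L^\infty(U)}\le\delta$. Then $\rho=\operatorname{dist}(u-u',\delta\mathcal B)$ satisfies*

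$$-\Delta\rho\le|f-f'|\quad\text{in the sense of distributions in }U.\tag{3.1}$$

*Proof.* Put $z=u-u'$ and $\nu=z-P_{\delta\mathcal B}z$. Let $\Phi_\varepsilon$ be the Moreau envelope of $\operatorname{dist}(\cdot,\delta\mathcal B)$. It is convex, its gradient is Lipschitz, and

$$\psi:=\nabla\Phi_\varepsilon(z)=\frac{\nu}{\max\{|\nu|,\varepsilon\}}\in H^1_{\rm loc}.$$

Take $0\le\eta\in C_c^\infty(U)$ and $c>0$ with $c\eta\le\varepsilon$. By Lemma 2.2, the variation $-c\eta\psi$ is admissible for $u$, and $c\eta\psi$ is admissible for $u'$. Adding the two inequalities (2.1) gives

$$\int\nabla z:\nabla(\eta\psi)\le\int\eta|f-f'|.$$

Since $\nabla\Phi_\varepsilon$ is monotone, difference quotients along coordinate lines show that $\nabla z:\nabla\psi\ge0$ a.e. Therefore

$$\int\nabla[\Phi_\varepsilon(z)]\cdot\nabla\eta\le\int\eta|f-f'|.$$

As $\varepsilon\downarrow0$, $\Phi_\varepsilon(z)\to\rho$ uniformly, and (3.1) follows. □

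**Theorem 3.2.** *For all feasible $b,b'$ and all $f,f'\in L^2(\Omega;\mathbb R^n)$,*

$$|S(f,b)-S(f',b')|\le\kappa(A)\|b-b'\|_\infty+(-\Delta)^{-1}|f-f'|\quad\text{a.e. in }\Omega.\tag{3.2}$$

*Proof.* Apply Proposition 3.1 with $\delta=\|b-b'\|_\infty$. Since $0\in\mathcal B$, we have $\rho\in H_0^1(\Omega)$. The weak maximum principle gives $\rho\le(-\Delta)^{-1}|f-f'|$. Finally, $|u-u'|\le\kappa\delta+\rho$. □

**Theorem 3.3.** *On every $\Omega$, the number $\kappa(A)$ is the smallest constant for which (3.2) holds, even if $f=f'=0$ and $b,b'$ are required to be continuous.*

*Proof.* We reproduce a given sequence of projections on small concentric shells. Let $y_0=0$ and

$$y_k=\pi_{i_k,t_k}(y_{k-1})=y_{k-1}+c_ka_{i_k},\qquad |t_k|\le1,\quad k=1,\dots,N.$$

Assume that $0\in\Omega$, and let $\Gamma(|x|)$ be the fundamental solution of $-\Delta$. For small $\theta,r>0$, take a smooth radial probability density $\psi_r$ supported in $\{(1-\theta)r\le|x|\le r\}$. Its Newtonian potential equals $\Gamma(|x|)$ outside $B_r$, and lies between $\Gamma(r)$ and $\Gamma((1-\theta)r)$ on $\overline B_r$. By the maximum principle, this potential differs from $(-\Delta)^{-1}\psi_r$ by a function bounded independently of $r$.

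As $r\downarrow0$, we have $\Gamma(r)\to\infty$ and $\Gamma((1-\theta)r)/\Gamma(r)\to(1-\theta)^{2-d}$. Thus $(-\Delta)^{-1}\psi_r/\Gamma(r)$ is as close to $1$ on $\overline B_r$ as we wish when $\theta$ and $r$ are small. It tends to $0$ uniformly outside any fixed neighborhood of the origin.

Fix $\varepsilon>0$ and choose rapidly decreasing radii. We obtain bounded smooth functions $\phi_1,\dots,\phi_N\in H_0^1(\Omega)$, with $0\le\mu_k:=-\Delta\phi_k\in C_c^\infty(\Omega)$, such that on $\operatorname{supp}\mu_k$

$$|\phi_l-1|\le\varepsilon\quad(l\le k),\qquad|\phi_l|\le\varepsilon\quad(l>k).$$

Put

$$u=-\sum_l c_l^-\phi_la_{i_l},\qquad u'=-\sum_l c_l^+\phi_la_{i_l},\qquad z=u-u',$$

and let $\varepsilon'=\varepsilon\sum_l|c_l|$ and $\delta=1+\varepsilon'$. On $\operatorname{supp}\mu_k$ we have $|z-y_k|\le\varepsilon'$, and hence $|a_{i_k}\cdot z|\le\delta$. Define

$$b_i=a_i\cdot u+(-a_i\cdot z-\delta)^+,\qquad b_i'=a_i\cdot u'+(a_i\cdot z-\delta)^+.$$

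Then $u\in K(b)$, $u'\in K(b')$ and $\|b-b'\|_\infty\le\delta$. On $\operatorname{supp}\mu_k$, constraint $i_k$ is active for both functions. So, for $v\in K(b)$,

$$\int\nabla u:\nabla(v-u)=-\sum_kc_k^-\int\mu_k\,a_{i_k}\cdot(v-u)\ge0.$$

Thus $u=S(0,b)$, and likewise $u'=S(0,b')$. Since $\|z\|_\infty\ge|y_N|-\varepsilon'$, any admissible constant is at least $(|y_N|-\varepsilon')/(1+\varepsilon')$. Let $\varepsilon\downarrow0$ and take the supremum over $y_N\in\mathcal O$. □

Stability persists when the components are coupled by a nonlinear term.

**Corollary 3.4.** *Let $g:\Omega\times\mathbb R^n\to\mathbb R^n$ be measurable in $x$ and $\ell$-Lipschitz in $y$, with $g(\cdot,0)\in L^2$. Suppose that $u\mapsto-\Delta u+g(\cdot,u)$ is strongly monotone on $X$. Then there is $C$ such that, for all feasible $b,b'$, the corresponding solutions of*

$$0\in-\Delta u+g(\cdot,u)+N(u;K(b))$$

*satisfy $\|u-u'\|_\infty\le C\|b-b'\|_\infty$.*

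*Proof.* Let $\delta=\|b-b'\|_\infty$, and let $z,\nu$ and $\rho=|\nu|$ be as in Proposition 3.1. Firm nonexpansiveness of the projection gives $\nabla z:\nabla\nu\ge|\nabla\nu|^2$. Testing with $u-\nu\in K(b)$ and $u'+\nu\in K(b')$, we obtain

$$\int|\nabla\nu|^2+\int(g(x,u)-g(x,u'))\cdot\nu\le0.$$

Apply strong monotonicity, with constant $c$, to the pair $u$, $u-\nu$. Since $|u-\nu-u'|\le\kappa\delta$, we get $c\|\nabla\nu\|_2^2\le\ell\kappa\delta\|\nu\|_1$. Hence $\|\rho\|_2\le C\delta$. By (3.1), $-\Delta\rho\le\ell(\rho+\kappa\delta)$. The global bound for subsolutions in $H^1_0$ [9, Theorem 8.15] yields $\|\rho\|_\infty\le C(\|\rho\|_2+\delta)$, and $|z|\le\rho+\kappa\delta$. □

## 4. Optimal regularity

**Question 2.** *Is the solution as regular as in the scalar obstacle problem?*

A function on a ball is *$M$-semiconcave*, where $M\ge0$, if subtracting $M|x|^2/2$ makes it concave. We begin with a bound in the spirit of Lewy and Stampacchia [14].

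**Lemma 4.1.** *Let $u$ be a local solution in a ball with data $(0,b)$, where every $b_i$ is $M$-semiconcave. Then $|\Delta u|\le dHM$.*

*Proof.* Let $U$ be a ball compactly contained in the given one. Then $b$ is Lipschitz on $U$, and $\Delta b_i\le dM$ in distributions. Let $u_\varepsilon$ minimize

$$\int_U|\nabla v|^2+\frac1\varepsilon\int_U\operatorname{dist}^2(v,\Theta(b))$$

over $u+H_0^1(U;\mathbb R^n)$. Then

$$\varepsilon\Delta u_\varepsilon=u_\varepsilon-P_{\Theta(b)}u_\varepsilon.\tag{4.1}$$

Put $s=Au_\varepsilon-b$ and $\rho=F(s)$. By Lemma 2.3, $\rho=\operatorname{dist}(u_\varepsilon,\Theta(b))$. Since $\rho\in H^1(U)$ and $0\le\rho\le|u_\varepsilon-u|$, we have $\rho\in H_0^1(U)$.

Let $F_\eta$ be a mollification of $F$. It is convex, and its gradient takes values in $\Lambda$. From $\Delta s_i\ge a_i\cdot\Delta u_\varepsilon-dM$ we deduce, by mollifying $s$ and passing to the limit, that

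$$\Delta[F_\eta(s)]\ge A^\top\nabla F_\eta(s)\cdot\Delta u_\varepsilon-dHM.$$

As $\eta\downarrow0$, the cluster points of $\nabla F_\eta(s(x))$ belong to $\partial F(s(x))$, which is the set of maximizers in the definition of $F$. By Lemma 2.3 and (4.1), the first term on the right tends to $\rho/\varepsilon$ a.e. It is dominated by $|\Delta u_\varepsilon|$. Hence

$$\Delta\rho\ge\rho/\varepsilon-dHM.$$

Testing with $(\rho-\varepsilon dHM)^+$ gives $\rho\le\varepsilon dHM$, and so $|\Delta u_\varepsilon|\le dHM$.

Comparison with $u$ shows that $\|\nabla u_\varepsilon\|_2\le\|\nabla u\|_2$. Every weak cluster point of $u_\varepsilon$ therefore satisfies the constraints and has no more energy than $u$. By uniqueness of the constrained minimizer in $u+H_0^1$, it equals $u$. The bound passes to the limit. □

A bounded Laplacian does not by itself give a bounded Hessian. To close the gap, we combine the classical quadratic growth at contact points, used also in [3, 21], with an induction on the span of the normals that are active at a given scale.

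**Theorem 4.2.** *Let $u$ be a local solution in $B_{8R}$ with data $(0,b)$, where every $b_i$ is $M$-semiconcave. Then*

$$\|D^2u\|_{L^\infty(B_R)}\le C\big(M+R^{-2}\|u\|_{L^\infty(B_{2R})}\big),\tag{4.2}$$

*where $C$ depends only on $A$ and $d$.*

*Proof.* By Lemma 4.1, $u\in C^1$. Let $Z_i=\{a_i\cdot u=b_i\}$. Fix $x_0\in B_R$ and, for $0<r\le R$, define

$$V(r)=\operatorname{span}\{a_i\mid Z_i\cap B_r(x_0)\ne\emptyset\},\qquad E(r)=r^{-2}\min_{L\text{ affine}}\ \sup_{B_r(x_0)}|u-L|.$$

Suppose that $x_i\in Z_i\cap B_r(x_0)$. By semiconcavity, there is an affine function $L_i$ such that

$$\sigma(x)=L_i(x)+\tfrac M2|x-x_i|^2-a_i\cdot u(x)$$

is nonnegative and vanishes at $x_i$. Also $|\Delta\sigma|\le d(H+1)M$. Harnack's inequality in $B_{4r}(x_i)$ gives $\sigma\le CMr^2$ in $B_{2r}(x_i)$, which contains $B_r(x_0)$. Choosing a basis of $V(r)$ among these normals, we conclude that

$$P_{V(r)}u\ \text{ is within }CMr^2\text{ of an affine map on }B_r(x_0).\tag{4.3}$$

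The constant is uniform because there are finitely many such bases.

If $\varphi\in C_c^\infty(B_r(x_0);V(r)^\perp)$, then $u\pm t\varphi$ satisfies the constraints for small $t$. Indeed, each constraint is either unchanged or has positive continuous slack on $\operatorname{supp}\varphi$. Thus

$$P_{V(r)^\perp}u\ \text{ is harmonic in }B_r(x_0).\tag{4.4}$$

The subspace $V(r)$ is nondecreasing in $r$, and it is left-continuous because the balls are open. Hence there are radii $R=r_0>r_1>\dots>r_N=0$, with $N\le n+1$, such that $V$ is constant on each interval $(r_{k+1},r_k]$.

Let $r$ lie in such an interval. By (4.4) at the radius $r_k$ and the interior estimates for harmonic functions, $P_{V(r)^\perp}u$ is within $CE(r_k)r^2$ of an affine map on $B_r(x_0)$. Together with (4.3), this gives

$$E(r)\le C(E(r_k)+M).$$

Since $r^2E(r)$ is nondecreasing, the same bound holds at $r=r_{k+1}$ if this radius is positive. After at most $n+1$ steps we obtain $E(r)\le C(E(R)+M)$ for all $r\le R$. Consequently, for $|h|<R$,

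$$|u(x_0+h)+u(x_0-h)-2u(x_0)|\le C\big(M+R^{-2}\|u\|_{L^\infty(B_{2R})}\big)|h|^2.$$

This bounds all pure second derivatives in $B_R$, and polarization bounds the mixed ones. □

Right-hand sides that are not semiconcave can now be handled by perturbation.

**Theorem 4.3.** *Let $u$ be a local solution with data $(f,b)$, where $f$ is locally Hölder continuous, and let $0<\alpha\le1$.*

(i) *If every $b_i$ is locally semiconcave, then $u\in C^{1,1}_{\rm loc}$.*

(ii) *If $b\in C^{0,\alpha}_{\rm loc}$, then $u\in C^{0,\alpha}_{\rm loc}$.*

(iii) *If $b\in C^{1,\alpha}_{\rm loc}$, then $u\in C^{1,\alpha}_{\rm loc}$.*

*Proof.* Locally there is $v\in C^2$ with $-\Delta v=f$. Replacing $(u,b)$ by $(u-v,b-Av)$, we may assume that $f=0$. Then (i) follows from Theorem 4.2. For the other assertions, fix a ball $U=B_{8R}$ compactly contained in the domain.

(ii) For small $h$, the translate $u(\cdot+h)$ is a local solution in $U$ with right-hand side $b(\cdot+h)$. By Proposition 3.1 with $\delta=C|h|^\alpha$, the function $\rho=\operatorname{dist}(u(\cdot+h)-u,\delta\mathcal B)$ is subharmonic. Therefore

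$$\|\rho\|_{L^\infty(B_R)}\le C\|u(\cdot+h)-u\|_{L^1(B_{2R})}\le C|h|.$$

It follows that $|u(\cdot+h)-u|\le\kappa\delta+\rho\le C|h|^\alpha$ a.e. in $B_R$.

(iii) By (i), we may suppose that $\alpha<1$. By (ii), $u$ is Lipschitz on $U$. Choose $M$ such that

$$b_i(x)\le b_i(y)+\nabla b_i(y)\cdot(x-y)+M|x-y|^{1+\alpha}\qquad(x,y\in U).$$

For $0<r\le1$, put

$$b_i^r(x)=\inf_{y\in U}\big\{b_i(y)+\nabla b_i(y)\cdot(x-y)+Mr^{1+\alpha}+Mr^{\alpha-1}|x-y|^2\big\}.$$

Since $s^{1+\alpha}\le r^{1+\alpha}+r^{\alpha-1}s^2$ for $s\ge0$, we have $b_i\le b_i^r\le b_i+Mr^{1+\alpha}$. Moreover, $b_i^r$ is $2Mr^{\alpha-1}$-semiconcave.

Let $u^r$ minimize the Dirichlet integral in $u+H_0^1(U;\mathbb R^n)$ under the constraints $b^r$. This problem is feasible because $u$ is admissible. Proposition 3.1 with the maximum principle, and then Theorem 4.2, give

$$\|u-u^r\|_{L^\infty(U)}\le\kappa Mr^{1+\alpha},\qquad\|D^2u^r\|_{L^\infty(B_R)}\le Cr^{\alpha-1}.$$

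Taking $r=|h|$, we obtain

$$|u(x+h)+u(x-h)-2u(x)|\le C|h|^{1+\alpha}$$

for $x\in B_{R/2}$ and small $h$. This is the second-difference characterization of $C^{1,\alpha}$, applied after a cutoff; see [22, Chapter V, §4]. □

**Remark 1.** Already for $n=m=1$, smooth data need not give a $C^2$ solution. Thus $C^{1,1}$ is optimal.

**Remark 2.** Constancy of the normals cannot be replaced by smoothness and positive linear independence. Let $d=n=2$, let $\Omega$ be the unit disc, and take the (unnormalized) normals $a_\pm(x)=(\pm x_1,1)$. Choose discs $D_k\subset\{2^{-k-1}<x_1<2^{-k}\}$, $k\ge1$, centered on the first axis. Since $\|\Delta w\|_\infty$ does not control $\|D^2w\|_\infty$ for test functions, there are $w_k\in C_c^\infty(D_k)$ with $\|D^2w_k\|_\infty=k$ and $|\Delta w_k|\le2^{-k-1}$. Put

$$w=\sum_kw_k,\qquad b_\pm=\pm x_1w,\qquad u=(w,0),\qquad f=(0,1).$$

Then $D^2b_\pm=O(k2^{-k})$ on $D_k$, so $b_\pm\in C^2$. Both constraints are active everywhere, and $f+\Delta u=(\Delta w,1)$ is a convex combination of $a_\pm(x)$. Hence $u$ solves the variational inequality, but it is not $C^{1,1}$ near the origin.

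## 5. Directional differentiability

If $b$ and $b+h$ are feasible, then so is $b+th$ for $0\le t\le1$. By Theorem 3.2, the quotients

$$w_t=\frac{S(f,b+th)-S(f,b)}t$$

satisfy $\|w_t\|_\infty\le\kappa\|h\|_\infty$.

**Question 3.** *For which systems does $w_t$ always converge as $t\downarrow0$?*

Let $e_1,\dots,e_N$ be the distinct vectors among $a_1,\dots,a_m$. Consider the condition

$$e_1,\dots,e_N\text{ are linearly independent, and }e_j\cdot e_l\le0\text{ for }j\ne l.\tag{5.1}$$

**Theorem 5.1.** (i) *If (5.1) holds, then $w_t$ converges in every $L^q$, $q<\infty$, for all $f\in L^2$ and all feasible $b$, $b+h$.*

(ii) *If (5.1) fails, there are $f\in C_c^\infty$, a constant $b\ge0$ and a bounded $h\ge0$ for which $w_t$ does not converge even in distributions. If the $e_j$ are linearly dependent, one can take $h\in C_c^\infty$.*

For (i), we adapt the order structure of reflection in an orthant [10] and the use of pointwise convexity in [5].

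*Proof of* (i). Let $G=(e_j\cdot e_l)$ and $\theta=G^{-1}(1,\dots,1)^\top$. Since the off-diagonal entries of $G$ are nonpositive,

$$0\le\theta^-\cdot G\theta\le-\theta^-\cdot G\theta^-.$$

Thus $\theta\ge0$, and the equations $(G\theta)_j=1$ give $\theta_j\ge1$.

Put $u_0=(-\Delta)^{-1}f$ and $u=S(f,b)$. Variations orthogonal to all $e_j$ are unconstrained, so

$$u=u_0-\sum_jz_je_j,\qquad z_j=z_j(b)\in H_0^1(\Omega).$$

Let $\sigma_j=\min\{b_i\mid a_i=e_j\}-e_j\cdot u\ge0$. Variations along the basis dual to $(e_j)$ give

$$\int\nabla z_j\cdot\nabla\psi\le0\quad\text{for all }\psi\in H_0^1(\Omega)\text{ with }\psi\le\sigma_j.\tag{5.2}$$

In particular, each $z_j$ is superharmonic.

We claim that $b\mapsto z(b)$ is convex for the pointwise order. Let $b$ be a convex combination of two feasible right-hand sides. Let $\zeta$ be the same combination of the corresponding functions $z$, and write $z=z(b)$. Each $\zeta_j$ is superharmonic, and $u_0-\sum_j\zeta_je_j\in K(b)$. The latter means that $G(z-\zeta)\le\sigma$. By Theorem 3.2,

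$$s=\max_j\operatorname{ess\,sup}\,(z_j-\zeta_j)/\theta_j$$

is finite. Suppose that $s>0$, and let $j$ attain the maximum. For $0<\varepsilon\le s/(2\theta_j)$, put

$$\psi=\big(z_j-\zeta_j-(s-\varepsilon)\theta_j\big)^+\in H_0^1(\Omega).$$

On $\{\psi>0\}$ we have

$$\sigma_j\ge(G(z-\zeta))_j\ge s(G\theta)_j-\varepsilon\theta_j\ge\varepsilon\theta_j\ge\psi.$$

By (5.2) and the superharmonicity of $\zeta_j$,

$$\int|\nabla\psi|^2=\int\nabla(z_j-\zeta_j)\cdot\nabla\psi\le0.$$

So $\psi=0$, contrary to the definition of $s$. This proves that $z\le\zeta$.

The quotients $(z(b+th)-z(b))/t$ are therefore monotone in $t$. Being uniformly bounded, they converge in $L^q$. □

*Proof of* (ii). We construct two kinds of loads that force different limits on one set of positive measure, and then apply Baire's theorem.

*Step 1: the setting.* Fix an open cube $Q\Subset\Omega$ with sides parallel to the axes. Take $Z=Z_1\times Z'\subset Q$, where $Z_1\subset\mathbb R$ is a Cantor set of positive measure and $Z'$ is a closed cube. Let $W_0',W_1'\subset\mathbb R$ be the unions of the gaps of even and of odd generation. Both have $Z_1$ in their closure. Put $W_k=(W_k'\times\mathbb R^{d-1})\cap Q$ for $k=0,1$.

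Sobolev functions are continuous on almost every line parallel to the first axis. Hence, for an open set $U\supset Z$ and $v\in H^1_{\rm loc}(U)$,

$$v\ge c\text{ a.e. on }U\cap W_k\quad\Longrightarrow\quad v\ge c\text{ a.e. on }Z.\tag{5.3}$$

Choose $g_k\ge0$, positive exactly on $W_k$, as a $C^\infty$-convergent sum of nonnegative functions in $C_c^\infty(W_k)$.

Below we select $J\subset T$ and functions $0\le h_i\le1$, $i\in J$. Put $b_i=0$ for $i\in J$, and $b_i=1$, $h_i=0$ for $i\notin J$. Let $\mathcal C$ be the closure in $C^\infty$ of the set of functions in $C_c^\infty(Q\setminus Z;\mathbb R^n)$ with values in the convex cone generated by $\{a_i\mid i\in J\}$. It is a complete metric space.

For $f\in\mathcal C$ we have $S(f,b)=0$. Thus $|w_t|\le\kappa$, $a_i\cdot w_t\le h_i$ for $i\in J$, and

$$t\int\nabla w_t:\nabla(v-w_t)\ge\int f\cdot(v-w_t)\tag{5.4}$$

for all $v\in X$ with $|v|\le1/t$ and $a_i\cdot v\le h_i$, $i\in J$. In what follows, $w$ is any weak* cluster point of $w_t$ in $L^\infty$ as $t\downarrow0$.

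*Step 2: a local estimate.* Suppose that $f=\varepsilon g_k\sum_{i\in I}a_i$ on an open set $U'\subset Q$, where $\varepsilon>0$ and $I\subset J$. Suppose also that $p\in\mathbb R^n$ satisfies $a_i\cdot p\le h_i$ on $U'$ for $i\in J$, with equality on $U'\cap W_k$ for $i\in I$. We claim that

$$w\in H^1_{\rm loc}(U'),\qquad a_i\cdot w=a_i\cdot p\ \text{ a.e. on }U'\cap W_k\quad(i\in I).\tag{5.5}$$

For $\eta\in C_c^\infty(U')$ with $0\le\eta\le1$ and small $t$, insert $v=w_t+\eta^2(p-w_t)$ in (5.4). Young's inequality gives

$$\frac12\int\eta^2|\nabla w_t|^2+\frac\varepsilon t\sum_{i\in I}\int\eta^2g_k\,a_i\cdot(p-w_t)\le2\int|\nabla\eta|^2|p-w_t|^2.$$

All integrands on the left are nonnegative, and the right side is bounded. This proves (5.5).

*Step 3: two kinds of loads.* We find $\tau\in\mathbb R^n$, $\gamma>0$ and sets $I_0,I_1\subset J$ with the following property. Put $f_k=g_k\sum_{i\in I_k}a_i\in\mathcal C$. If $f\in\mathcal C$ equals $\varepsilon f_k$ on an open set $U$ with $Z\subset U\subset Q$, where $\varepsilon>0$, then a.e. on $Z$

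$$\tau\cdot w=0\quad\text{if }k=0,\qquad\tau\cdot w\ge\gamma\quad\text{if }k=1.\tag{5.6}$$

Assume first that the $e_j$ are dependent. Let $J$ index a minimal dependent set of distinct normals, so that $\sum_{i\in J}c_ia_i=0$ with all $c_i\ne0$. Since the normals are distinct unit vectors, two coefficients $c_{j_0},c_{j_1}$ have the same sign. Take $h_{j_0}\in C_c^\infty(\Omega)$ equal to $1$ on $Q$, and let the other $h_i$ vanish. Put $I_k=J\setminus\{j_k\}$, $\tau=a_{j_0}$ and $\gamma=1$.

For $k=0$, apply (5.5) with $p=0$ and $U'=U$, and note that $\tau$ is a linear combination of the $a_i$, $i\in I_0$. For $k=1$, choose $p$ with $a_i\cdot p=h_i$ on $Q$ for $i\in I_1$, which is possible because these normals are independent. Then $a_{j_1}\cdot p=-c_{j_0}/c_{j_1}<0$, so (5.5) applies again. In both cases (5.3) gives (5.6).

Assume now that the $e_j$ are independent. After relabeling, $\gamma:=a_1\cdot a_2\in(0,1)$. Take $J=I_0=\{1,2\}$ and $I_1=\{1\}$. Let $h_1$ be the characteristic function of $W_1$, let $h_2=0$, and put $\tau=\gamma a_1-a_2$. The case $k=0$ follows as before with $p=0$.

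Let $k=1$. Apply (5.5) on $U'=U\cap W_1$, with $a_1\cdot p=1$ and $a_2\cdot p=0$. We get $a_1\cdot w=1$, and so $\tau\cdot w\ge\gamma$, on $U\cap W_1$. Since $a_1\cdot\tau=0$ and $a_2\cdot\tau<0$, the function $v=w_t+\phi\tau$ is admissible in (5.4) for small $t$ and all $\phi\in C_c^\infty(U)$ with $0\le\phi\le1$. As $f\cdot\tau=0$ on $U$, it follows that $\tau\cdot w_t$ is superharmonic there. These functions are uniformly bounded, so Caccioppoli's inequality bounds them in $H^1_{\rm loc}(U)$. Thus (5.3) applies to $\tau\cdot w$, and (5.6) follows.

*Step 4: conclusion.* Let $M_t(f)$ be the mean of $\tau\cdot w_t$ over $Z$. For fixed $t$, it is continuous in $f$ by (3.2). Hence, for every integer $j\ge1$, the sets

$$\{f\in\mathcal C\mid M_t(f)<\gamma/3\text{ for some }t<1/j\},$$

$$\{f\in\mathcal C\mid M_t(f)>2\gamma/3\text{ for some }t<1/j\}$$

are open. For each $k$, the loads $\tilde f+\varepsilon f_k$, with $\varepsilon>0$ and $\tilde f\in\mathcal C$ vanishing near $Z$, are dense in $\mathcal C$. By (5.6), all the sets above are therefore dense. Baire's theorem provides a load in their intersection, and for this load $M_t(f)$ has no limit. Since $w_t$ is bounded in $L^\infty$, it cannot converge in distributions. □

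**Corollary 5.2.** *Suppose that $a_1,\dots,a_m$ are pairwise distinct. Then $w_t$ converges in distributions for all $f\in L^2$ and all feasible $b$, $b+h$ with $h\in C_c^\infty$ if and only if the $a_i$ are linearly independent.*

*Proof.* Necessity is contained in Theorem 5.1(ii). Sufficiency is classical. Choose $v\in C_c^\infty(\Omega;\mathbb R^n)$ with $Av=h$. Then

$$S(f,b+th)=tv+S(f+t\Delta v,b).$$

After a linear change of variables, $K(b)$ is a product of scalar unilateral constraint sets and copies of $H_0^1(\Omega)$, so it is polyhedric [18, 24]. By Mignot's theorem [18], the Hilbert space projection onto a polyhedric set is directionally differentiable. Hence so is $S(\cdot,b)$. □

**Remark 3.** The vectors $(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$ are positively linearly independent, and every associated system $Ay\le\beta$ satisfies the Slater condition. The map $S(f,\cdot)$ is Lipschitz, yet it fails to be directionally differentiable for some smooth data. Thus the two conditions examined in [20] are insufficient here as well.

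**Remark 4.** The supremum norm of the solutions in Theorem 3.2 cannot in general be replaced by the energy norm, even along a smooth direction. In the dependent case of Step 3, take $f=f_0+f_1$. By (5.5) with $U'=W_k$, every cluster point satisfies $\tau\cdot w=0$ on $W_0$ and $\tau\cdot w=1$ on $W_1$. By (5.3), it does not belong to $H^1$. Hence $\|w_t\|_{H^1}\to\infty$.
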